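# UNIVERSAL ERROR BOUNDS FOR CONVEX SETS WITH A COMMON SEGMENT ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study arbitrary families of closed convex subsets of a Riemannian manifold that are only known to share a short geodesic segment, of length $2\ell$. In Euclidean spaces of dimension at least three this yields no Lipschitzian or Hölderian error bound. On every smooth manifold we determine the best modulus of a Lipschitzian error bound valid for all such families near the midpoint of the segment, up to constant factors and a remainder of any prescribed order in $\ell$. The answer is expressed through products of derivatives of the Jacobi operator. For an open and dense set of metrics in dimension $m$, the modulus is locally at least $c\ell^{\kappa}$ with $\kappa\le 89\ln(m-1)$, while no metric admits an exponent below $2\ln(m-1)$. Thus for generic metrics a feasible segment locally replaces a Slater point, with a constant independent of the sets and of their number. We give applications to weak sharp minima, normal cones, and projection methods.

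**Key words.** Error bounds, Linear regularity, Weak sharp minima, Riemannian manifolds, Convexity, Generic metrics

**AMS subject classifications.** Primary 90C31; Secondary 49J52, 53C20

## 1. Introduction

Much of convex optimization rests on estimating the distance to an intersection $D=\bigcap_i D_i$ of closed convex sets by the distances to the individual sets. The most useful estimate is the *Lipschitzian error bound*, or *linear regularity*,
$$\alpha\, d_D(x)\le \sup_i d_{D_i}(x). \tag{1.1}$$
It says that $D$ is a set of *weak sharp minima* for the right-hand side [5, 6]. It implies linear convergence of projection methods and the intersection rule for normal cones [2, 3]. In $\mathbb R^m$ its two classical sources are polyhedrality (Hoffman [8]) and interiority conditions of Slater type (Robinson [16]). In both cases $\alpha$ depends on the data and may be arbitrarily small. Without such assumptions one exploits special structure of the sets and generally obtains weaker bounds [11, 19].

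Li, Mordukhovich, Wang and Yao [10] introduced weak sharp minima on Riemannian manifolds. Under a qualification condition, they characterized them by subdifferential and normal cone inclusions. Later work treats finite termination of the proximal method [4] and nonconvex problems [9]. Linear convergence for feasibility problems on curved spaces has been proved by assuming linear regularity [1] or the Slater condition [20]. These results follow the Euclidean pattern. We ask whether *curvature itself* can produce weak sharp minima and make qualification conditions unnecessary.

Let $N$ be a geodesic segment of length $2\ell$ in an $m$-dimensional Riemannian manifold. Denote by $\alpha(N)$ the largest $\alpha$ such that (1.1) holds within distance $\ell/4$ of the midpoint of $N$ for *every* family, finite or infinite, of closed convex sets containing $N$. In $\mathbb R^m$ with $m\ge3$ we have $\alpha(N)=0$, as two hyperplanes through $N$ at a small angle show. Moreover, the sets $\{x_3\le0\}$ and $\{x_3\ge\varphi(x_2)\}$ share a line but satisfy no Hölderian error bound when $\varphi$ is convex, positive off zero, and infinitely flat at zero.

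Our *main result* computes $\alpha(N)$ on every manifold. Give weight $j+2$ to the $j$th derivative of the Jacobi operator along $N$, and let $|W|$ be the total weight of a product $W$ of such derivatives. Put
$$\Delta_p(N)=\min_{e,\nu}\ \max_{|W|\le p}\ \ell^{|W|}\,|\langle \nu,We\rangle|,$$
where $e,\nu$ run over unit normals at a common point of $N$. We prove that, for every integer $p\ge0$ and all short segments near a given point,
$$\alpha(N)+\ell^{p+1}\ \asymp\ \Delta_p(N)+\ell^{p+1}. \tag{1.2}$$
This identifies the best exponent $\kappa$ in the local estimate $\alpha(N)\ge c\ell^\kappa$. We then show that for an open and dense set of metrics
$$2\ln(m-1)\le\kappa\le89\ln(m-1) \tag{1.3}$$
at every point. For these metrics, a Hoffman-type bound therefore holds near the middle of any short feasible segment, with no assumption on the shape, smoothness, interior, or number of the convex sets. Locally symmetric spaces of dimension at least three have $\kappa=\infty$. The lower estimate in (1.2) also holds for totally geodesic discs, however, and in that form it applies to positive definite matrices.

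The closest earlier work is geometric. Murphy and Wilhelm [14] proved that generic metrics on closed manifolds of dimension at least four have no totally geodesic submanifolds of intermediate dimension. Lytchak and Petrunin [13] proved that a connected convex set in a generic manifold either lies on a geodesic or has interior points. We take two ideas from [13]: differentiating iterated midpoint maps along a geodesic, and applying transversality to derivatives of the Jacobi operator. Those results are qualitative and do not discuss error bounds, although nonuniform statements such as Corollary 6.3 below, for finitely many sets, are within reach of their methods. To our knowledge, the uniformity in the sets, formula (1.2), and the logarithmic law (1.3) are new.

Three further ideas are borrowed. Lemma 3.2 adapts Steinhagen's comparison of width and inradius [18]. The weighted products are modeled on the ball–box estimates of Nagel, Stein and Wainger [15]. Section 5 uses the notion of a dimension expander [12] and the familiar parameter count showing that generic matrices form one.

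Sections 2 and 3 contain definitions and auxiliary results. Section 4 proves (1.2), and Section 5 proves (1.3). Section 6 gives an example and applications, and Section 7 discusses the scope of the results.

## 2. Some preliminaries

Throughout, $M$ is a smooth complete connected Riemannian manifold of dimension $m\ge2$; see [17] for background. As in [10], a set is *weakly convex* if any two of its points are joined within it by a minimizing geodesic of $M$. It is *strongly convex* if in addition the minimizing geodesic is unique. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. For nearby points write
$$\log_y=\exp_y^{-1},\qquad [y,z]_t=\exp_y(t\log_yz)\quad(0\le t\le1).$$

Fix $\bar x\in M$. Choose $R_0\in(0,1]$ so small that $U=B(\bar x,R_0)$ has the following standard properties.

* **(P0)** All balls contained in $U$ are strongly convex, and $\log_yz$ and $[y,z]_t$ are smooth for $y,z$ near $\bar U$.
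* **(P1)** For $y\in U$, the map $\exp_y$ is 2-bi-Lipschitz on the ball of radius $2R_0$ in $T_yM$. On $U$, the point $[y,z]_t$ is 2-Lipschitz in each of $y$ and $z$.
* **(P2)** For $y\in U$, the Hessian of $\frac12d^2(\cdot,y)$ has eigenvalues in $[\frac12,2]$ on $U$. (The gradient of this function at $z$ is $-\log_zy$.)

For subsets of $U$ the two convexity notions agree, and we simply say *convex*. Put $U_0=B(\bar x,R_0/100)$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the metric, on $U$, and on the integer $p$ in use.

Let $D\subset U_0$ be nonempty, compact and convex. By (P2), each $y\in U$ has a unique nearest point $y'\in D$, characterized by
$$\langle\log_{y'}y,\log_{y'}z\rangle\le0\quad\text{for all }z\in D; \tag{2.1}$$
cf. [10, Proposition 3.4]. If $y\notin D$, then $d_D$ is differentiable at $y$ with gradient $-\log_yy'/d_D(y)$. Furthermore,
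$$y\in D,\quad \bar B(z,\rho)\subset D\quad\Longrightarrow\quad\bar B\big([y,z]_t,\,t\rho/4\big)\subset D. \tag{2.2}$$
Indeed, if $t>0$ and $q$ lies in the last ball, then (P1) gives $|t^{-1}\log_yq-\log_yz|\le\rho/2$. Hence $q=[y,z']_t$ for some $z'\in\bar B(z,\rho)$.

A *system* is a nonempty family of compact convex sets $D_i\subset U_0$ with nonempty intersection $D$. Its *residual* is $r=\sup_id_{D_i}$. Its *inradius* $\rho\ge0$ is the largest radius of a closed ball contained in $D$. Passing to nearest points in $D_i$ and using (P1), we get
$$r([y,z]_t)\le2r(y)+2r(z)\quad\text{for }y,z\in U_0. \tag{2.3}$$

**DEFINITION 2.1. (Discs and the universal modulus.)** A *disc* with center $o$ and radius $\ell>0$ is a convex set of the form
$$N=\exp_o\{u\in E:\ |u|\le\ell\},$$
where $E\subset T_oM$ is a subspace, $0<\dim E<m$, and $\bar B(o,\ell)\subset U_0$. If $\dim E=1$, convexity is automatic and $N$ is called a *segment*. The *universal modulus* $\alpha(N)\in[0,1]$ is the largest $\alpha$ such that (1.1) holds for all $x\in B(o,\ell/4)$ and all nonempty families of closed weakly convex sets $D_i\subset M$ containing $N$.

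A disc is totally geodesic. For $x\in U_0$, let $h(x)$ be the distance from $\log_ox$ to $E$. Let $\pi(x)$ be the image under $\exp_o$ of the orthogonal projection of $\log_ox$ onto $E$. By (P1),
$$h(x)\le2d_N(x),\qquad d(x,\pi(x))\le2h(x),\qquad d(o,\pi(x))\le d(o,x). \tag{2.4}$$
In particular, $\pi(x)\in N$ when $d(o,x)\le\ell$.

For a unit vector $v\in T_xM$, identify the tangent spaces along $t\mapsto\exp_x(tv)$ by parallel transport and write the Jacobi equation as $J''+R_v(t)J=0$. Let $R_v^{(j)}$ be the $j$th derivative of $R_v(t)$ at $t=0$. These operators are symmetric and annihilate $v$.

**DEFINITION 2.2. (Curvature words and curvature step.)** A *word* over a subspace $E\subset T_xM$ is a formal product
$$W=R_{v_1}^{(j_1)}\cdots R_{v_n}^{(j_n)}\quad\text{with unit vectors }v_i\in E.$$
Its *weight* is $|W|=\sum_i(j_i+2)$. The empty word is the identity and has weight zero. For a disc $N$ and an integer $p\ge0$, set
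$$\Delta_p(N)=\min_{q,e,\nu}\ \max_{|W|\le p}\ \ell^{|W|}|\langle\nu,We\rangle|,$$
where $q\in N$, the unit vectors $e,\nu$ are orthogonal to $T_qN$, and $W$ is a word over $T_qN$.

The *curvature step* $\kappa(x)$ is the least $p$ with the following property: for every unit $v\in T_xM$ and every nonzero $e\perp v$, the vectors $We$, with $W$ a word over $\mathbb Rv$ and $|W|\le p$, span $v^\perp$. If there is no such $p$, then $\kappa(x)=\infty$.

Since $R_{-v}^{(j)}=(-1)^jR_v^{(j)}$, we take all $v_i=v$ in words over $\mathbb Rv$. For a disc $N$ and a unit $v\in T_qN$, each $R_v^{(j)}$ preserves $T_qN$, and hence by symmetry also the normal space.

**PROPOSITION 2.3. (Derivatives of small functions.)** *Let $\phi$ be smooth on $[0,b]^n$, with derivatives of order $k+1$ bounded by $L$. Then for every multi-index $a$ with $|a|\le k$,*
$$b^{|a|}|\partial^a\phi(0)|\le C(n,k)\big(\max|\phi|+Lb^{k+1}\big).$$

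*Proof.* The Taylor polynomial of degree $k$ of $s\mapsto\phi(bs)$ is bounded on $[0,1]^n$ by $\max|\phi|+C(n,k)Lb^{k+1}$. All norms on the space of such polynomials are equivalent. $\square$

## 3. Auxiliary results on convex sets and midpoint maps

We begin with the Riemannian form of the usual Slater argument.

**LEMMA 3.1. (Error bound from an inscribed ball.)** *If the intersection $D$ of a system contains $\bar B(z,\rho')$ with $\rho'>0$, then*
$$d_D(x)\le 8\,d(x,z)\,r(x)/\rho'\quad\text{for all }x\in U_0.$$

*Proof.* Put $t=8r(x)/\rho'$. The claim is clear if $t=0$ or $t\ge1$. Otherwise let $x_i$ be the point of $D_i$ nearest to $x$. By (P1), the point $[x,z]_t$ is within $2r(x)=t\rho'/4$ of $[x_i,z]_t$. By (2.2) it lies in every $D_i$, and its distance from $x$ is $t\,d(x,z)$. $\square$

The next lemma confines all approximately feasible points to a slab defined by a single *smooth* function, whatever the regularity of the sets.

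**LEMMA 3.2. (Width and inradius.)** *For every finite system there are $z\in D$ and a unit vector $\xi\in T_zM$ such that*
$$|\langle\xi,\log_zy\rangle|\le2m\,\big(\rho+r(y)\big)\quad\text{for all }y\in U_0. \tag{3.1}$$

*Proof.* Take $0<\eta<R_0/100$, and let $\bar B(z,b)$ be a largest ball in the compact set $P=\{r\le\eta\}$. Since $D\neq\emptyset$, we have $b\ge\eta$.

First we show that $b\le\rho+\eta$. Suppose that $y\in\bar B(z,b-\eta)$ does not belong to some $D_i$, and let $y'$ be its nearest point in $D_i$. Prolong the geodesic from $y'$ to $y$ by the length $\eta$. The new endpoint lies in $P$. By (2.1) its nearest point in $D_i$ is still $y'$, at a distance greater than $\eta$. This contradiction shows that $\bar B(z,b-\eta)\subset D$.

Let $Q$ be the set of points of $\partial P$ at distance $b$ from $z$, and put $\xi_q=b^{-1}\log_zq$ for $q\in Q$. We claim that
$$\langle\xi_q,\log_zy\rangle\le2b+2r(y)\quad\text{for }q\in Q,\ y\in U_0. \tag{3.2}$$
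Choose $i$ with $d_{D_i}(q)=\eta$, and let $q'$ be the point of $D_i$ nearest to $q$. The point $q$ maximizes $d_{D_i}$ on $\bar B(z,b)$. Hence the unit gradient of $d_{D_i}$ at $q$ is the outer normal of that ball. Since $\eta\le b$, it follows that $q'$ lies on the geodesic from $z$ to $q$.

Extend $\xi_q$ to the unit tangent field of this geodesic. For $y'\in D_i$, inequality (2.1) gives $\langle\xi_q,\log_{q'}y'\rangle\le0$. Moving the base point from $q'$ to $z$ and using (P2), we get $\langle\xi_q,\log_zy'\rangle\le2b$. Taking $y'$ nearest to $y$ and using (P1) proves (3.2).

The origin belongs to the convex hull of $\{\xi_q:q\in Q\}$. Otherwise some direction makes an obtuse angle with every $\xi_q$, and by the first variation formula moving $z$ in that direction increases its distance to $\partial P$. By Carathéodory's theorem there is a convex combination $\sum_{j=0}^m\theta_j\xi_{q_j}=0$. Order it so that $\theta_0$ is largest, and put $\xi=\xi_{q_0}$. Then $-\xi=\sum_{j\ge1}(\theta_j/\theta_0)\xi_{q_j}$, so (3.2) yields
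$$|\langle\xi,\log_zy\rangle|\le2m\big(\rho+\eta+r(y)\big).$$
Let $\eta\to0$ along a sequence for which $(z,\xi)$ converges. $\square$

We now recover curvature words from midpoints. For $q\in U_0$, a unit vector $v\in T_qM$, and small $s$, define
$$\Psi_{v,s}(y)=\big[\,[y,\exp_q(2sv)]_{1/2},\ \exp_q(-sv)\big]_{1/2}.$$
This map fixes $q$. The operator $T_v(s)=4\,d\Psi_{v,s}(q)$ on $T_qM$ is smooth in $s$. Let $T_{v,a}$ be the coefficient of $s^a$ in its Taylor expansion at zero.

**LEMMA 3.3. (Midpoint maps generate all words.)** *We have $T_{v,0}=I$. Every word of weight $a$ over a subspace $E\subset T_qM$ is a linear combination of products $T_{v_1,a_1}\cdots T_{v_n,a_n}$ with $v_i\in E$, $a_i\ge2$ and $\sum a_i=a$. The coefficients depend only on the orders of the derivatives in the word.*

*Proof.* The differential of $y\mapsto[y,z]_{1/2}$ sends $u$ to the middle value of the Jacobi field with end values $u$ and $0$. Thus, in a parallel frame, $T_v(s)$ is the composition of two maps $u\mapsto2J(1)$, where
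$$J''(\theta)+s^2A(\theta)J(\theta)=0\ \text{ on }[0,2],\qquad J(0)=u,\quad J(2)=0.$$
Here $A(\theta)=R_v(s\theta)$ for the first map and $A(\theta)=R_v(s(1-\theta))$ for the second. With the Dirichlet Green function $G$ of $-d^2/d\theta^2$ on $[0,2]$, the problem reads
$$J(\theta)=\Big(1-\frac\theta2\Big)u+s^2\int_0^2G(\theta,\theta')A(\theta')J(\theta')\,d\theta'.$$
Iterate this equation and expand $A$ in $s$. Each factor $R_v^{(j)}$ comes with the power $s^{j+2}$. Hence $T_{v,0}=I$, $T_{v,1}=0$, and
$$T_{v,j+2}=c_jR_v^{(j)}+Q_j,$$
where $Q_j$ is a universal linear combination of words of weight $j+2$ with at least two factors. Since $2G(1,\theta)=\min\{\theta,2-\theta\}$,
$$c_j=\frac1{j!}\int_0^2\min\{\theta,2-\theta\}\Big(1-\frac\theta2\Big)\big(\theta^j+(1-\theta)^j\big)\,d\theta>0.$$
By induction on $j$, each $R_v^{(j)}$ is a universal linear combination of products of the $T_{v,a}$, $a\ge2$, whose indices sum to $j+2$. Multiplying these expressions completes the proof. $\square$

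## 4. Universal error bounds on Riemannian manifolds

The central estimate says that an approximately feasible set containing a disc cannot be much thinner in one normal direction than in another.

**THEOREM 4.1. (Thickness of approximately feasible sets.)** *For every integer $p\ge0$ there is a constant $C_1$ with the following property. Given a system, a disc $N$, and a point $x\in U_0$ with $d(o,x)\le4\ell$, suppose that $r\le\varepsilon$ on $N\cup\{x\}$. Then*
$$h(x)\,\big(\Delta_p(N)-C_1\ell^{p+1}\big)\le C_1(\rho+\varepsilon). \tag{4.1}$$

*Proof.* For each $\rho'>0$ the sets $\{z:\bar B(z,\rho')\subset D_i\}$ are compact. By the finite intersection property, $\rho$ is therefore the infimum of the inradii of the finite subsystems. Their residuals do not exceed $r$, so we may assume that the system is finite. We may also assume that $h(x)>0$.

Take $z,\xi$ from Lemma 3.2 and set $\lambda(y)=\langle\xi,\log_zy\rangle$. By (P1), $|\operatorname{grad}\lambda|\ge\frac12$ on $U_0$.

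Put $x'=[o,x]_{1/16}$, and let $q$ be the point of $N$ nearest to $x'$. Since $d(o,x')\le\ell/4$, we have $d(o,q)\le\ell/2$. Therefore $x'=\exp_q(we)$ with a unit vector $e\perp T_qN$, and (2.4) gives
$$h(x)/32\le w\le\ell/4. \tag{4.2}$$

For unit vectors $v_1,\dots,v_p\in T_qN$, consider
$$\Phi(\sigma,s)=\lambda\big(\Psi_{v_1,s_1}\circ\cdots\circ\Psi_{v_p,s_p}(\exp_q(\sigma e))\big),\qquad\sigma\in[0,w],\quad s\in[0,\ell/4]^p.$$
The points $\exp_q(2s_iv_i)$ and $\exp_q(-s_iv_i)$ lie in $N$. Thus the argument of $\lambda$ is obtained from points of $N\cup\{x\}$ by $2p+2$ geodesic interpolations. By (2.3) and (3.1), for a suitable $C$,
$$|\Phi|\le\delta\quad\text{and}\quad\max_N|\lambda|\le\delta,\qquad\text{where }\delta=C(\rho+\varepsilon).$$
The formula for $\Phi$ is jointly smooth in $(z,\xi,q,e,v_1,\dots,v_p,\sigma,s)$, and these variables stay in a fixed compact set. Hence the derivatives of $\Phi$ up to order $p+2$ are bounded independently of the system, of $N$, and of $x$.

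Let $\zeta=\operatorname{grad}\lambda(q)$. Proposition 2.3 in the variable $\sigma$, with $k=p+1$, gives
$$4^{-p}\big|\langle\zeta,T_{v_1}(s_1)\cdots T_{v_p}(s_p)e\rangle\big|=|\partial_\sigma\Phi(0,s)|\le C\big(\delta/w+w^{p+1}\big).$$
Apply the proposition again, now to $s\mapsto\partial_\sigma\Phi(0,s)$ with $k=p$. For all multi-indices with $|a|\le p$ we obtain
$$\ell^{|a|}\big|\langle\zeta,T_{v_1,a_1}\cdots T_{v_p,a_p}e\rangle\big|\le C\big(\delta/w+\ell^{p+1}\big).$$
Since $T_{v,0}=I$, this includes products with fewer than $p$ factors. Lemma 3.3 now shows that every word $W$ over $T_qN$ with $|W|\le p$ satisfies
$$\ell^{|W|}|\langle\zeta,We\rangle|\le C\big(\delta/w+\ell^{p+1}\big). \tag{4.3}$$

It remains to replace $\zeta$ by a unit normal. Apply Proposition 2.3, with $k=p+1$, to $\lambda$ along the geodesics of length $\ell/2$ in $N$ issuing from $q$. This bounds the component of $\zeta$ tangent to $N$ by $C(\delta/\ell+\ell^{p+1})$. If this bound exceeds $\frac14$, then
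$$\Delta_p(N)\le C\big(\delta/w+\ell^{p+1}\big) \tag{4.4}$$
holds because $\Delta_p(N)\le C$ and $w\le\ell$. Otherwise the normal component $\zeta^\perp$ has length at least $\frac14$. All vectors $We$ are normal to $N$, so (4.3) with $\nu=\zeta^\perp/|\zeta^\perp|$ again gives (4.4). Combining (4.4) with (4.2) proves (4.1). $\square$

**THEOREM 4.2. (Universal error bound near a feasible disc.)** *For every integer $p\ge0$ there is $c>0$ such that every disc $N$ satisfies*
$$\alpha(N)\ge c\,\big(\Delta_p(N)-C_1\ell^{p+1}\big).$$

*Proof.* Write $\Delta'=\Delta_p(N)-C_1\ell^{p+1}$ and assume that $\Delta'>0$. Let $D_i\supset N$ be closed weakly convex sets, and let $x\in B(o,\ell/4)$. Replacing each $D_i$ by $D_i\cap\bar B(o,\ell)$ produces a system. Since $o$ belongs to all the sets, this changes none of the distances $d_{D_i}(x)$ and $d_D(x)$.

Put $\varepsilon=r(x)$, and let $h^*$ be the maximum of $h$ on $D\cup\{x\}$. By Theorem 4.1,
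$$h^*\Delta'\le C_1(\rho+\varepsilon). \tag{4.5}$$
If $\rho\le\varepsilon$, then $\pi(x)\in N\subset D$ and (2.4) give $d_D(x)\le2h^*\le4C_1\varepsilon/\Delta'$.

Suppose that $\rho>\varepsilon$, and let $\bar B(z,\rho)\subset D$. We use the disc to move this ball close to $x$. Set
$$a=\exp_{\pi(x)}\big(-\tfrac13\log_{\pi(x)}\pi(z)\big).$$
We have $d(o,\pi(x))\le\ell/4$ and $d(\pi(x),\pi(z))\le5\ell/4$. The geodesic from $\pi(x)$ to $a$ is tangent to $N$ and stays within $2\ell/3$ of $o$. Hence $a\in N$, and $[a,\pi(z)]_{1/4}=\pi(x)$.

Let $z'=[a,z]_{1/4}$. By (2.2), $\bar B(z',\rho/16)\subset D$. By (P1) and (2.4),
$$d(x,z')\le d(x,\pi(x))+2d(z,\pi(z))\le6h^*.$$
Lemma 3.1 and (4.5) now give $d_D(x)\le768\,h^*\varepsilon/\rho\le1536\,C_1\varepsilon/\Delta'$. $\square$

For segments this estimate can be reversed.

**THEOREM 4.3. (Optimality for segments.)** *For every integer $p\ge0$ there are $\ell_0,C>0$ such that every segment $N$ of radius $\ell\le\ell_0$ satisfies*
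$$\alpha(N)\le C\big(\Delta_p(N)+\ell^{p+1}\big).$$

*Proof.* If $m=2$, then $\alpha(N)\le1\le\Delta_p(N)$. So let $n=m-1\ge2$. We construct two convex sets that are ellipsoids in suitably stretched coordinates.

Write $N=\gamma([-\ell,\ell])$ with $\gamma$ a unit speed geodesic. Identify its normal spaces with $\mathbb R^n$ by parallel transport, and let $R(t)$ be the Jacobi operator on $\mathbb R^n$. Suppose that the minimum defining $\Delta_p(N)$ is attained at $\gamma(t_0),e,\nu$. All words below are formed from the operators $R^{(j)}=R^{(j)}(t_0)$.

Let $A\ge1$ be a constant to be fixed, and assume $A\ell\le1$. Define a positive definite symmetric operator $\Lambda$ on $\mathbb R^n$ by
$$|\Lambda u|^2=\sum_{|W|\le p}(A\ell)^{2|W|}\langle u,We\rangle^2+(A\ell)^{2p+2}|u|^2.$$
In the estimates that follow, $C$ is independent of $A$. We have $\|\Lambda\|\le C$, and the largest and smallest eigenvalues of $\Lambda$ satisfy
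$$a_1\ge|\Lambda e|\ge1,\qquad a_n\le|\Lambda\nu|\le CA^{p+1}\big(\Delta_p(N)+\ell^{p+1}\big). \tag{4.6}$$

Put $B_j=(A\ell)^{j+2}R^{(j)}$ for $0\le j\le p$. By symmetry of $R^{(j)}$,
$$(A\ell)^{|W|}|\langle B_ju,We\rangle|=(A\ell)^{|W|+j+2}|\langle u,R^{(j)}We\rangle|.$$
The right-hand side is at most $|\Lambda u|$ if $|W|+j+2\le p$, and at most $C(A\ell)^{p+1}|u|$ otherwise. It follows that $|\Lambda B_ju|\le C|\Lambda u|$. For $|t|\le4\ell$, Taylor's formula gives
$$\ell^2R(t)=\sum_{j=0}^p\frac1{j!}\Big(\frac{t-t_0}{\ell}\Big)^jA^{-j-2}B_j+Z,\qquad\|Z\|\le C\ell^{p+3}.$$
Here $|\Lambda Zu|\le C\ell^2|\Lambda u|\le CA^{-2}|\Lambda u|$. Hence $\|\ell^2\Lambda R(t)\Lambda^{-1}\|\le CA^{-2}$. Transposing, we obtain
$$\|\ell^2\Lambda^{-1}R(t)\Lambda\|\le CA^{-2}\quad\text{for }|t|\le4\ell. \tag{4.7}$$

Use Fermi coordinates $(t,y)\mapsto\exp_{\gamma(t)}y$, with an orthonormal eigenbasis of $\Lambda$ ordered by decreasing eigenvalues. For small $\ell$ this chart is 2-bi-Lipschitz on $B(o,10\ell)$. All its Christoffel symbols are $O(|y|)$, and
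$$\Gamma^i_{tt}=(R(t)y)_i+O(|y|^2),\qquad i=1,\dots,n.$$
For small $w>0$, substitute $t=2\ell\tau$ and $y=w\Lambda z$ on $\Omega=\{\tau^2+|z|^2<4\}$. As $w\to0$ with $\ell$ and $A$ fixed, the new Christoffel symbols converge uniformly on $\Omega$. All limits vanish except
$$\widetilde\Gamma^i_{\tau\tau}\to\big(4\ell^2\Lambda^{-1}R(2\ell\tau)\Lambda z\big)_i.$$
By (4.7) we can fix $A$, independently of $N$, so that for all sufficiently small $w$ both functions
$$F_\pm(\tau,z)=\tau^2+|z|^2+16(z_n\mp z_1)^2$$
have positive definite Riemannian Hessians on $\Omega$.

The sets $D_\pm=\{F_\pm\le1\}\subset\Omega$ are compact and connected, and they contain $N$. They are also convex. Indeed, a minimizing geodesic with endpoints in $D_\pm$ lies in $D_\pm$ if and only if it lies in $\Omega$. The pairs of endpoints with this property therefore form a nonempty, closed and open subset of $D_\pm\times D_\pm$.

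Let $x$ have coordinates $\tau=0$, $z=(\frac12,0,\dots,0)$. For small $w$ it lies in $B(o,\ell/4)$. Changing $z_n$ to $\pm\frac12$ gives a point of $D_\pm$, so $d_{D_\pm}(x)\le wa_n$. On $D_+\cap D_-$ we have $|z_n\mp z_1|\le\frac14$ for both signs, and hence $|z_1|\le\frac14$. Therefore $d_{D_+\cap D_-}(x)\ge wa_1/8$. Thus $\alpha(N)\le8a_n/a_1$, and (4.6) finishes the proof. $\square$

We can now state the main result.

**THEOREM 4.4. (The universal modulus of a segment and its exponent.)** *Let $\bar x$ be any point of $M$.*

(i) *For every integer $p\ge0$, all sufficiently short segments $N$ near $\bar x$ satisfy*
$$c\big(\Delta_p(N)+\ell^{p+1}\big)\le\alpha(N)+\ell^{p+1}\le C\big(\Delta_p(N)+\ell^{p+1}\big).$$

(ii) *If $\kappa=\kappa(\bar x)<\infty$, then all sufficiently short segments near $\bar x$ satisfy*
$$c\,\Delta_\kappa(N)\le\alpha(N)\le C\Delta_\kappa(N)\quad\text{and}\quad\alpha(N)\ge c\ell^\kappa.$$

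(iii) *Let $\beta\ge0$ be real. There is $c>0$ with $\alpha(N)\ge c\ell^\beta$ for all sufficiently short segments near $\bar x$ if and only if $\beta\ge\kappa(\bar x)$.*

*Proof.* Assertion (i) combines Theorems 4.2 and 4.3.

Suppose that $\kappa<\infty$. The function $\max_{|W|\le\kappa}|\langle\nu,We\rangle|$ is positive on the compact set of triples of unit vectors $(v,e,\nu)$ at $\bar x$ with $e,\nu\perp v$. By continuity it is bounded away from zero at nearby points. Thus $\Delta_\kappa(N)\ge c\ell^\kappa$ for segments near $\bar x$. Consequently there is $r_1\in(0,R_0/400)$ such that
$$\Delta_\kappa(N)-C_1\ell^{\kappa+1}\ge\tfrac12\Delta_\kappa(N)\ge c\ell^\kappa\quad\text{whenever }o\in\bar B(\bar x,r_1),\ \ell\le r_1. \tag{4.8}$$
Together with Theorems 4.2 and 4.3, this proves (ii) and the sufficiency in (iii).

If $\beta<\kappa(\bar x)$, put $p=\lfloor\beta\rfloor$. By the definition of $\kappa(\bar x)$, there is a direction $v$ such that $\Delta_p(N)=0$ for all segments centered at $\bar x$ and tangent to $v$. For these, Theorem 4.3 gives $\alpha(N)\le C\ell^{p+1}=o(\ell^\beta)$. $\square$

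## 5. Universal error bounds for generic metrics

A single normal vector must generate $m-1$ dimensions, so one might expect the curvature step to grow linearly in $m$. In fact it grows only logarithmically.

**THEOREM 5.1. (Logarithmic curvature step.)** *Fix a smooth manifold of dimension $m\ge2$.*

(i) *For every Riemannian metric, $\kappa(x)\ge2\ln(m-1)$ at all points.*

(ii) *For an open and dense set of Riemannian metrics in the Whitney $C^\infty$ topology, $\kappa(x)\le89\ln(m-1)$ at all points.*

*Proof.* If $m=2$, then $\kappa\equiv0$. Let $n=m-1\ge2$.

(i) Let $b_p$ be the number of words of weight at most $p$ over a line. Sorting words by their first factor gives $b_p=1+\sum_{j=2}^pb_{p-j}$. Hence $b_0=b_1=1$ and $b_p=b_{p-1}+b_{p-2}$, so
$$b_p\le\Big(\frac{1+\sqrt5}2\Big)^p\le\exp(p/2).$$
Spanning $v^\perp$ requires $b_p\ge n$.

(ii) Call the 18-jet of a metric at $x$ *exceptional* if there are a unit vector $v$ and subspaces $V\subset V'\subset v^\perp$ such that
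$$1\le k:=\dim V\le n/2,\qquad k':=\dim V'=\lfloor3k/2\rfloor,\qquad R_v^{(j)}V\subset V'\ \ (0\le j\le16). \tag{5.1}$$
This makes sense because $R_v^{(j)}$ depends only on the $(j+2)$-jet of the metric.

For a fixed inner product at $x$ and fixed $v$, the map from 18-jets to tuples $(R_v^{(0)},\dots,R_v^{(16)})$ of symmetric operators on $v^\perp$ is a submersion; cf. [13, Appendix A]. To see this, take Fermi coordinates along $\exp_x(tv)$ and add $-s\,t^j\langle Qy,y\rangle\,dt^2$ to the metric near $x$, with $Q$ symmetric. The metric is unchanged to first order along the axis, so the geodesic and its parallel frames are preserved. The operator $R_v(t)$ changes by $s\,t^jQ$.

For each $j$, the inclusion in (5.1) is the vanishing of an off-diagonal block of a symmetric matrix. It imposes $k(n-k')\ge kn/4$ independent conditions. The vector $v$ has $n$ parameters. The flag $(V,V')$ has
$$k'(n-k')+k(k'-k)\le k'n\le3kn/2$$
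parameters. Hence the exceptional jets at $x$ form a semialgebraic set of codimension at least
$$\min_{k\ge1}\Big(\frac{17kn}4-\frac{3kn}2-n\Big)=\frac{7n}4>n+1=m.$$
In a chart this set does not depend on $x$, and it is a finite union of submanifolds. It is closed because $(v,V,V')$ ranges over compact spaces. By Thom's jet transversality theorem [7], the metrics with no exceptional jet are dense, and by closedness they form an open set.

Take such a metric and a unit vector $v$. Every nonzero subspace $V\subset v^\perp$ with $\dim V\le n/2$ then satisfies
$$\dim\Big(V+\sum_{j=0}^{16}R_v^{(j)}V\Big)>\tfrac32\dim V. \tag{5.2}$$
Put $s=\lfloor\log_{3/2}(n/2)\rfloor+1\le\log_{3/2}n$. For nonzero $e\perp v$, let $V(e)$ be the span of the vectors $We$, where $W$ is a product of at most $s$ of the operators $R_v^{(0)},\dots,R_v^{(16)}$. Iterating (5.2) gives $\dim V(e)>n/2$.

For nonzero $e,\nu\perp v$, the spaces $V(e)$ and $V(\nu)$ therefore cannot be orthogonal. Thus $\langle W'\nu,We\rangle\ne0$ for two such products. The transpose of a word is the reversed word, so $\langle\nu,W''e\rangle\ne0$ for a word $W''$ with at most $2s$ factors, each of weight at most 18. Hence $\kappa(x)\le36s\le89\ln n$. $\square$

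Completeness is an open condition in the Whitney topology, so (ii) also holds within the class of complete metrics. In particular, Theorem 4.4(ii) applies at every point of some Hadamard manifolds arbitrarily close to hyperbolic space, and of some arbitrarily small perturbations of the round sphere.

## 6. Examples and applications

On a locally symmetric space $R_v^{(j)}=0$ for $j\ge1$. Taking for $e$ an eigenvector of $R_v^{(0)}$ shows that $\kappa=\infty$ when $m\ge3$. Theorem 4.2 can nevertheless be applied there to discs of large codimension.

**EXAMPLE 6.1. (Positive definite matrices.)** Let $M$ be the manifold of real positive definite $n\times n$ matrices with the metric $\langle X,Y\rangle_P=\operatorname{tr}(P^{-1}XP^{-1}Y)$. Fix $0<k<n$. The block diagonal matrices with blocks of sizes $k$ and $n-k$ form a totally geodesic submanifold of codimension $k(n-k)$. Let $N$ be a small ball of radius $\ell$ in it.

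At the identity, $R_v^{(0)}=-\frac14[v,[v,\cdot\,]]$, and a normal vector is given by its off-diagonal block $X\in\mathbb R^{k\times(n-k)}$. For unit vectors $a\in\mathbb R^k$ and $b\in\mathbb R^{n-k}$, take $v_1=\operatorname{diag}(aa^T,0)$ and $v_2=\operatorname{diag}(0,bb^T)$. The word $R^{(0)}_{v_1}R^{(0)}_{v_2}$ has weight 4 and sends $X$ to $\frac1{16}(a^TXb)\,ab^T$. Its pairing with a normal vector $Y$ is a fixed positive multiple of $(a^TXb)(a^TYb)$. If $X,Y\neq0$, this is nonzero for suitable $a,b$.

By compactness and homogeneity, $\Delta_4(N)\ge c\ell^4$. Theorem 4.2 gives $\alpha(N)\ge c\ell^4$ for small $\ell$. Thus all families of closed geodesically convex sets containing $N$ satisfy one common Lipschitzian error bound near its center. In a Euclidean space this happens only in codimension one.

For the rest of this section *we assume that $\kappa=\kappa(\bar x)<\infty$*, and we take $r_1$ from (4.8). The first consequence needs no feasible segment. It shows that a failure of Hölderian estimates can involve only one direction at a time.

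**PROPOSITION 6.2. (Hölderian bound up to one direction.)** *For every system and every $\varepsilon\ge0$, the set $\{x\in\bar B(\bar x,r_1):r(x)\le\varepsilon\}$ lies within distance $C(\rho+\varepsilon)^{1/(\kappa+1)}$ of a geodesic. The geodesic may depend on the system and on $\varepsilon$, but $C$ does not.*

*Proof.* Assume that this compact set has at least two points, and let $N$ be a segment joining two of its points at maximal distance $2\ell$. By (2.3), $r\le4\varepsilon$ on $N$. Every point $x$ of the set satisfies $h(x)\le d(o,x)\le3\ell$. Theorem 4.1 and (4.8) give
$$h(x)^{\kappa+1}\le3^\kappa h(x)\ell^\kappa\le C(\rho+\varepsilon).$$
By (2.4), $x$ is within $2h(x)$ of the geodesic extending $N$. $\square$

Below, $N_D(\bar x)$ denotes the normal cone of [10] to the convex set $D\cap\bar B(\bar x,r_1)$.

**COROLLARY 6.3. (Linear regularity without qualification conditions.)** *Let $D_i$ be closed weakly convex sets, and let $\bar x\in D=\bigcap_iD_i$. Suppose that near $\bar x$ the set $D$ is neither $\{\bar x\}$ nor a geodesic segment ending at $\bar x$. Then (1.1) holds near $\bar x$ with some $\alpha>0$. If the family is finite, then also*
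$$N_D(\bar x)=\sum_iN_{D_i}(\bar x).$$

*Proof.* Intersect all the sets with $\bar B(\bar x,r_1)$. This does not change the distances in (1.1) on $B(\bar x,r_1/2)$. If $\rho>0$, apply Lemma 3.1. If $\rho=0$, the proof of Proposition 6.2 with $\varepsilon=0$ shows that $D$ is a point or a segment. By hypothesis $\bar x$ is then the midpoint of a short segment in $D$, and Theorem 4.4(ii) applies.

Let $K$ and $K_i$ be the closed convex tangent cones of $D$ and $D_i$ at $\bar x$. Since $\log_{\bar x}D$ is star-shaped about zero, $t^{-1}d_D(\exp_{\bar x}tu)\to d_K(u)$ as $t\downarrow0$, and similarly for each $D_i$. Hence $\alpha d_K\le\max_id_{K_i}$. Taking subdifferentials at zero gives
$$\alpha\big(\mathbb B\cap N_D(\bar x)\big)\subset\operatorname{conv}\bigcup_i\big(\mathbb B\cap N_{D_i}(\bar x)\big),$$
where $\mathbb B$ is the closed unit ball. This proves the nontrivial inclusion. $\square$

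We return to the problem studied in [10]:
$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{6.1}$$
Here $f$ is proper and convex, and the sets $\operatorname{dom}f$, $S$ and $S\cap\operatorname{dom}f$ are weakly convex. We also assume that $f$ is lower semicontinuous and $S$ is closed. Let $\bar S$ be the solution set and $\delta_S$ the indicator function of $S$. The criteria in [10, Theorem 4.9] involve all normal directions at all nearby solutions. In the present setting, a single pair of opposite subgradients at a single point can be enough.

**THEOREM 6.4. (Weak sharp minima produced by curvature.)** *Let $\bar x\in\bar S$ with $\kappa=\kappa(\bar x)<\infty$. Assume that either*

(a) $\inf_Mf<f(\bar x)$, *or*

(b) $\partial(f+\delta_S)(\bar x)$ *contains two opposite nonzero vectors.*

*Then there is a constant $C'$, depending on the problem, such that for each $\varepsilon\ge0$ the set*
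$$K_\varepsilon=\{x\in S\cap\bar B(\bar x,r_1):\ f(x)\le f(\bar x)+\varepsilon\}$$
*lies within $C'\varepsilon^{1/(\kappa+1)}$ of a geodesic, which may depend on $\varepsilon$. If moreover $\bar x$ is the midpoint of a nontrivial geodesic segment in $\bar S$, then $\bar x$ is a local weak sharp minimizer for (6.1).*

*Proof.* The set $K_\varepsilon$ is compact and convex. We claim that its inradius $\rho$ is at most $C''\varepsilon$, with $C''$ independent of $\varepsilon$. Let $\bar B(z,\rho)\subset K_\varepsilon$.

In case (a), convexity provides $x_0\in U_0$ with $b:=f(\bar x)-f(x_0)>0$. As $x_0\notin S$, we have $t:=\rho/d(z,x_0)<1$. The point $[z,x_0]_t$ is feasible, so
$$f(\bar x)\le f([z,x_0]_t)\le f(\bar x)+\varepsilon-tb.$$
Hence $\rho\le\varepsilon\,d(z,x_0)/b\le\varepsilon/b$.

In case (b), let $\pm\xi$ be the two subgradients. Then $|\langle\xi,\log_{\bar x}x\rangle|\le\varepsilon$ on $K_\varepsilon$, and (P1) gives $\rho\le2\varepsilon/|\xi|$.

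The first assertion now follows from Proposition 6.2, applied with residual zero to the system $\{K_\varepsilon\}$. For the second, let $N\subset\bar S$ be a segment with center $\bar x$ and radius $\ell\le r_1$. Given $x\in S\cap\operatorname{dom}f\cap B(\bar x,\ell)$, put $\varepsilon=f(x)-f(\bar x)$. Then $N\cup\{x\}\subset K_\varepsilon$. Theorem 4.1, (4.8) and (2.4) yield
$$d_{\bar S}(x)\le2h(x)\le C\,C''\ell^{-\kappa}\big(f(x)-f(\bar x)\big).\qquad\square$$

In $\mathbb R^3$ the function $|x_3|+x_2^2$ satisfies (b) along a line of minimizers, none of which is weak sharp. So the conclusion does come from curvature.

**COROLLARY 6.5. (A linear rate independent of the sets.)** *Let finitely many closed weakly convex sets $D_i$ contain a segment with center $o\in\bar B(\bar x,r_1)$ and radius $\ell\le r_1$. Start at $x_0\in B(o,\ell/4)$, and let $x_{k+1}$ be the projection of $x_k$ onto a set $D_i$ farthest from $x_k$. Then*
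$$d_D^2(x_k)\le(1-c\ell^{2\kappa})^k\,d_D^2(x_0),$$
*where $c>0$ depends neither on the sets nor on their number.*

*Proof.* Let $x_k\in B(o,\ell/4)$ and $y\in D\cap\bar B(o,\ell)$. By (P2) and (2.1),
$$d^2(x_{k+1},y)\le d^2(x_k,y)-\tfrac12d^2(x_k,x_{k+1}).$$
Taking $y=o$ shows that the iterates remain in $B(o,\ell/4)$. Theorem 4.2 and (4.8) give $d(x_k,x_{k+1})\ge c\ell^\kappa d_D(x_k)$. It remains to take for $y$ a point of $D$ nearest to $x_k$. $\square$

## 7. Concluding remarks

Theorems 4.4 and 5.1 add curvature to polyhedrality and interiority as a source of Lipschitzian error bounds. Near a feasible segment, the resulting modulus depends only on the metric and the segment.

The results are local, and the constants depend on the metric and the dimension. The two exceptions in Corollary 6.3 cannot be dropped, since both occur in the Euclidean plane, where $\kappa=0$. Two tangent balls give the first. The sets $\{x_2\le0\}$ and $\{x_2\ge\max(x_1,0)^2\}$ give the second.

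For discs of dimension at least two we have proved only the lower estimate for $\alpha(N)$. We expect that a matching formula must also involve the curvature of the normal bundle. The constants 2 and 89 in (1.3) have not been optimized, and the exact generic exponent remains to be determined.
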